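# Minimum Order of Functional Observers That Can Be Retuned Under Plant Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many states a linear functional observer needs if its coefficients must follow small changes of the plant. The plant is observable, its $p$ outputs and $r$ functionals are jointly independent, every matrix entry may be perturbed, and redundant observer states are allowed. The functional observability construction assigns indices $\alpha_1,\dots,\alpha_p$ to the outputs and $\eta_1,\dots,\eta_r$ to the functionals. At a single plant, the least order allowed by the algebraic observer condition is known to be $q_0=\sum_j\eta_j$. We prove that the least order allowed throughout a neighbourhood is
$$
q_\star=\text{the sum of the $r$ largest of }\ \alpha_1-1,\dots,\alpha_p-1,\ \eta_1,\dots,\eta_r ,
$$
and that it is attained with analytic dependence on the plant. Any observer can be made analytically retunable by adding $q_\star-q_0$ hidden states. For observers with freely assignable poles, we obtain an exact formula for the least order with Lipschitz dependence, and show that mere continuity saves at most one state. This order can exceed, by an amount proportional to the plant dimension, an order that suffices for each nearby plant separately.

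## I. Introduction

A functional observer tracks a few linear combinations of the state, and can do so with far fewer states than the plant has [1], [2]. Its least order has been studied through minimal covers, partial realizations and observability subspaces [3]–[6].

Consider the system
$$
\dot x=Ax+Bu,\qquad y=Cx,\qquad z=Lx,
$$
with $n$ states, $p$ outputs and $r$ functionals. Fernando [7] attached an index to every row of $C$ and of $L$. He showed that the indices $\eta_j$ of $L$ sum to the least order $q_0$ allowed by the algebraic observer condition (A). In [8] he characterized the orders at which the spectral condition (S) can also be met, the least of which is $\nu_{\min}$. The indices $\alpha_i$ of $C$ do not appear in the formula for $q_0$.

The optimal design in the example of [8] is found in exact arithmetic, on a lower-dimensional rank stratum. This prompts the question of the present paper. If the model is updated slightly, can the observer be updated slightly, and how many states does that require? The answer depends on the indices $\alpha_i$ as well as on the $\eta_j$.

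There are four results, all for observable plants and unstructured perturbations.

First, a two-part rank test decides whether a given observer can be retuned (Theorem 1). An observer that passes can be retuned analytically. One that fails cannot be retuned with any Hölder exponent above $1/2$.

Second, every observer passes the test after $q_\star-q_0$ hidden states are added. The added poles can be chosen stable, and the transfer matrix does not change (Theorem 2).

Third, $q_\star$ is optimal in a strong sense. There are plants arbitrarily close to the given one at which no smaller order satisfies (A) (Theorem 3).

Fourth, we find the exact least order $\nu_\star$ of a pole-assignable design that can be retuned in a Lipschitz manner (Theorem 4). Continuous retuning needs at least $\nu_\star-1$ states (Theorem 5).

The question belongs to the study of well-posedness and structural stability in Wonham's sense [9]. The closest earlier work known to us concerns the stability and Lipschitz stability of a *given* invariant or controlled invariant subspace [10]–[12], and the robustness of minimal polynomial bases [13]. We know of no earlier determination of the least *order* compatible with such stability.

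Several tools are borrowed. The passage from a surjective linearization to Lipschitz stability is standard [10], [12]. The rank test is a concrete form of the vanishing of an extension group [14], applied to the vector bundles of Martin and Hermann [15]. Index-exchanging perturbations are familiar from matrix pencils [16]. The description of observers by polynomial relations is that of behavioural theory [17]. The proofs below use only matrices and dimension counts.

## II. Notation and Problem Formulation

### A. Notation

Write $a^+=\max\{a,0\}$, and use semicolons to stack matrices. Put $H=(C;L)$ and
$$
\mathcal O_k(A,H)=(H;HA;\dots;HA^{k-1}).
$$
This is abbreviated to $\mathcal O_k$, and $\mathcal O_0$ has no rows. A polynomial with a negative degree bound is zero.

Throughout, $p,r\ge1$, $\operatorname{rank}H=p+r$, and $(A,C)$ is observable. These properties persist under perturbation. Observability is also necessary if every nearby $L$ is to be functionally observable.

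Let $g_1,\dots,g_{p+r}$ be the rows of $H$. As in [7], examine the candidates $g_iA^l$ by increasing $l$ and then by increasing $i$, retaining those independent of their predecessors. The retained candidates are the $g_iA^l$ with $l<\gamma_i$, where
$$
(\gamma_1,\dots,\gamma_{p+r})=(\alpha_1,\dots,\alpha_p,\eta_1,\dots,\eta_r),\qquad \sum_i\gamma_i=n .
$$
Let $\Gamma_j$ be the sum of the $j$ largest $\gamma_i$, and put
$$
\delta_k=\dim\ker\mathcal O_{k+1}=\sum_i(\gamma_i-k-1)^+ .
$$
For a list of at least $m$ nonnegative integers $b_i$,
$$
\text{sum of the $m$ largest }b_i=\min_{k\ge0}\Big\{mk+\sum_i(b_i-k)^+\Big\}. \tag{1}
$$
In particular,
$$
q_\star=\min_{k\ge0}\big\{rk+\dim\ker(\mathcal O_k;CA^k)\big\}.
$$
The term $k=0$ is the Luenberger order $n-p$. The term $k=1$ is the Darouach order $r$ plus $\dim\ker(C;L;CA)$.

### B. Problem Formulation

A *realization* of order $q$ for the plant $\Pi=(A,C,L)$ is a real tuple $\omega=(T,N,J,P,E)$, with $N$ of size $q\times q$, such that
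$$
TA=NT+JC,\qquad L=PT+EC. \tag{2}
$$
It defines the observer $\dot w=Nw+Jy+TBu$, $\hat z=Pw+Ey$, whose error $w-Tx$ evolves with the matrix $N$. The realization is *stable* if $N$ is Hurwitz.

An *assignable design* of order $q$ is a matrix $\mathcal L\in\mathbb R^{q\times n}$ together with coefficient matrices satisfying
$$
\begin{aligned}
\mathcal LA&=N_0\mathcal L+K_1CA+K_0C,\\
0&=M\mathcal L+M_1CA+M_0C,\\
L&=P_0\mathcal L+E_0C,
\end{aligned}
\qquad (N_0,M)\ \text{observable}. \tag{3}
$$
Adding a left multiple of the second equation to the first replaces $N_0$ by $N_0+FM$, so the poles can be chosen freely. Then $T=\mathcal L-K_1C$, formed with the updated $K_1$, gives a realization.

The first equation of (3) is solvable exactly when (A) holds. The first two are solvable with $(N_0,M)$ observable exactly when (A) and (S) hold [2], [8]. We do not require $\mathcal L$ to be *reduced*, meaning $\operatorname{rank}(C;\mathcal L)=p+q$. Since (A) and (S) depend only on the row space of $(C;\mathcal L)$, the least orders of realizations and of assignable designs at one plant are still $q_0$ and $\nu_{\min}$.

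**Definition 1.** A *family* assigns to every plant $\Pi'$ near $\Pi$ a realization $\omega(\Pi')$ of fixed order. It is *continuous* if $\omega(\Pi')\to\omega(\Pi)$ as $\Pi'\to\Pi$. It is *Lipschitz* if $\|\omega(\Pi')-\omega(\Pi)\|=O(\|\Pi'-\Pi\|)$, and *analytic* if it is real analytic. A realization is *tunable* if it is the value at $\Pi$ of a Lipschitz family. The same terms apply to assignable designs, with all matrices in (3) included and their sizes fixed.

The perturbed plant is known when the observer is retuned. The objective is to find the least orders of tunable realizations and tunable assignable designs.

We shall also use realizations of $\iota L$ in place of $L$, where $\iota$ is either $I_r$ or $(I_r;0)$, with one zero row. Let
$$
G(s)=E+P(sI-N)^{-1}J=\sum_{i\ge0}G_is^{-i},\qquad V(s)=\big(-G(s)\ \ \ \iota\big).
$$
Equation (2) gives $(sI-N)T-T(sI-A)=JC$, and therefore
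$$
V(s)H(sI-A)^{-1}=P(sI-N)^{-1}T. \tag{4}
$$
Comparing coefficients,
$$
PN^lT=\iota LA^l-\sum_{i=0}^lG_iCA^{l-i}. \tag{5}
$$

### C. Chain Coordinates

The following form of Luenberger's canonical coordinates [18] applies to any observable pair $(A,H)$ with $H$ of full row rank. Write the dependence of $g_iA^{\gamma_i}$ on its predecessors as
$$
\sum_{l=0}^{\gamma_i}R_{i,l}HA^l=0 .
$$
Let $R(s)$ have rows $\sum_lR_{i,l}s^l$, and let $R(\infty)$ have rows $R_{i,\gamma_i}$. The matrix $R(\infty)$ is unit lower triangular. Denote the columns of its inverse by $f_i$. For $0\le l<\gamma_i$, put
$$
t_{i,l}=\sum_{j=0}^lR_{i,\gamma_i-j}HA^{l-j},
$$
and let $\tau(s)$ have rows $\sum_lt_{i,l}s^{\gamma_i-1-l}$.

**Lemma 1 (Chain coordinates).**

1. The $\xi_{i,l}=t_{i,l}x$ are coordinates on $\mathbb R^n$. In them, $Hx=\sum_if_i\xi_{i,0}$ and $A=S+KH$ for some $K$, where $S$ describes the chains $\dot\xi_{i,l}=\xi_{i,l+1}$, $\dot\xi_{i,\gamma_i-1}=0$. Moreover, $R(s)H=\tau(s)(sI-A)$.
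2. The map $x\mapsto\tau(s)x$ is a bijection from $\ker\mathcal O_k$ onto the polynomial vectors $a$ with $\deg a_i\le\gamma_i-k-1$. Also, $HA^k\ker\mathcal O_k=\operatorname{span}\{f_i:\gamma_i>k\}$.
3. For $\lambda\in\mathbb C$, $\ker R(\lambda)=H\ker(\lambda I-A)$.
4. If $w(s)$ is a polynomial row of degree at most $d$ and $w(s)H(sI-A)^{-1}$ is polynomial, then $w=uR$ for a polynomial row $u$ with $\deg u_i\le d-\gamma_i$.

*Proof.* Each $t_{i,l}$ equals $g_iA^l$ plus a combination of earlier candidates. Hence these rows form a basis, and those with $l<k$ span the row space of $\mathcal O_k$. With $t_{i,\gamma_i}=0$, we have
$$
t_{i,0}=R_{i,\gamma_i}H,\qquad t_{i,l}A=t_{i,l+1}-R_{i,\gamma_i-1-l}H .
$$
This proves part 1. Part 2 follows, since $A^kx=S^kx$ on $\ker\mathcal O_k$.

In part 3, the inclusion $\supseteq$ follows from part 1. If $R(\lambda)v=0$, define $x$ by $t_{i,l}x=\sum_{j\le l}R_{i,\gamma_i-j}\lambda^{l-j}v$. The displayed recursion gives $Hx=v$ and $Ax=\lambda x$.

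In part 4, put $u=wR^{-1}$. Then $u\tau=wH(sI-A)^{-1}$ is polynomial. By part 2, $\tau(s)x$ can be any constant unit vector, so $u$ is polynomial. The degree bounds follow from $R(s)=\operatorname{diag}(s^{\gamma_i})(R(\infty)+O(1/s))$. ∎

## III. Tunability of a Given Observer

### A. Rank Test

**Theorem 1 (Tunability test).** For a realization $\omega$ of $\Pi$, the following are equivalent.

(a) For some $k\ge0$,
$$
\mathcal O_k(N,P)\ \text{has full row rank},\qquad \ker T\cap\ker\mathcal O_{k+1}=\{0\}. \tag{R}
$$

(b) $\omega$ is the value at $\Pi$ of an analytic family.

(c) $\omega$ is tunable.

(d) For every $\Delta\in\mathbb R^{r\times n}$, the plants $(A,C,L+\epsilon\Delta)$ have realizations $\omega_\epsilon$ with $\|\omega_\epsilon-\omega\|=o(|\epsilon|^{1/2})$ as $\epsilon\to0$.

*Proof.* Clearly (b) implies (c), and (c) implies (d).

Assume (a). By the analytic implicit function theorem, it suffices to show that the derivative of
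$$
\omega\mapsto(TA-NT-JC,\ PT+EC)
$$
is surjective. Let $(X,Y)$ annihilate its image under the trace pairing. Varying $T,N,J,P,E$ in turn gives
$$
AX=XN-YP,\qquad TX=0,\quad CX=0,\quad TY=0,\quad CY=0 .
$$
By (2), $HX=0$ and $HY=0$. If $k=0$, condition (R) now gives $X=0$ and $Y=0$.

Let $k\ge1$. Given $u$, choose $v$ with $PN^lv=0$ for $l<k-1$ and $PN^{k-1}v=u$. Then
$$
A^lXv=XN^lv\quad(l<k),\qquad A^kXv=XN^kv-Yu .
$$
Thus $Xv\in\ker T\cap\ker\mathcal O_{k+1}$, so $Xv=0$ and $Yu=XN^kv$. It follows that $\operatorname{im}Y\subseteq\operatorname{im}X$. Therefore $\operatorname{im}X$ is an $A$-invariant subspace of $\ker C$. Observability gives $X=0$, and then $Y=0$. This proves (b).

Assume (d). Let $k$ be the largest integer for which $\mathcal O_k(N,P)$ has full row rank. There are rows $w_0,\dots,w_k$, not all zero, with $\sum_lw_lPN^l=0$. Suppose that $0\ne x\in\ker T\cap\ker\mathcal O_{k+1}$. Applying (5) to $\omega_\epsilon$ gives
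$$
\Big(\sum_{l=0}^kw_lP_\epsilon N_\epsilon^l\Big)(T_\epsilon x)=\epsilon\sum_{l=0}^kw_l\Delta A^lx . \tag{6}
$$
Both factors on the left vanish at $\epsilon=0$, so their product is $o(\epsilon)$. Hence the sum on the right is zero for every $\Delta$.

However, $x,Ax,\dots,A^kx$ are independent. Indeed, let $j>k$ be the first power with $HA^jx\ne0$. Applying $HA^{j-l}$ to a dependence whose highest power is $l$ would give $HA^jx=0$. Some $\Delta$ therefore makes the sum nonzero. This contradiction proves (a). ∎

**Remark 1.** The proof yields two statements about realizations of $\iota L$. First, (R) implies the existence of an analytic family. Second, suppose the realization is tunable and $\sum_{l\le k}w_lPN^l=0$, with $w_l\iota\ne0$ for some $l$. Then $\ker T\cap\ker\mathcal O_{k+1}=\{0\}$. For the second statement, replace $\Delta$ by $\iota\Delta$ in (6).

### B. Repair by Hidden States

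Each half of (R) can be restored by one kind of hidden state. Undriven states restore the first half, and states that do not affect the estimate restore the second.

**Theorem 2 (Hidden-state repair).** Let $\omega$ be any realization, and put $h=q_\star-q_0$. Let $\lambda_1,\dots,\lambda_h$ be distinct real numbers that are eigenvalues of neither $A$ nor $N$. Then there is a tunable realization with state matrix $\operatorname{diag}(N,\lambda_1,\dots,\lambda_h)$ and the same transfer matrix from $(u,y)$ to $\hat z$.

*Proof.* By (1), we can fix $k$ such that
$$
h=\sum_j(k-\eta_j)^++\sum_i(\alpha_i-k-1)^+ . \tag{7}
$$
Let $P_j$ be the $j$th row of $P$. By (5), the row $P_jN^lT$ equals $L_jA^l$ plus a combination of earlier candidates. These rows are therefore independent for $l<\eta_j$. Those with $k<l<\eta_j$ remain independent modulo the rows of $\mathcal O_{k+1}$. Consequently,
$$
\begin{aligned}
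rk-\operatorname{rank}\mathcal O_k(N,P)&\le\sum_j(k-\eta_j)^+,\\
\dim(\ker T\cap\ker\mathcal O_{k+1})&\le\sum_i(\alpha_i-k-1)^+ .
\end{aligned}
$$
We show that either deficiency, if positive, can be lowered by adding one state, without changing the other deficiency. Let $\lambda$ be the next pole, so that $\lambda$ is an eigenvalue of neither $A$ nor the current $N$. In both cases $N$ is replaced by $\operatorname{diag}(N,\lambda)$.

*First deficiency.* Choose a nonzero $w(s)=\sum_{l<k}w_ls^l$ of least degree with $\sum_lw_lPN^l=0$. Then $w(\lambda)\ne0$. Otherwise, since $N-\lambda I$ is invertible, $w(s)/(s-\lambda)$ would be such a relation of lower degree.

Choose $v$ with $w(\lambda)v\ne0$. Append the column $v$ to $P$ and a zero row to each of $T$ and $J$. The new column $(v;\lambda v;\dots;\lambda^{k-1}v)$ of $\mathcal O_k(N,P)$ is not annihilated by $w$, so the rank increases.

*Second deficiency.* Put $\mathcal S=\ker T\cap\ker\mathcal O_{k+1}\ne\{0\}$. We claim that $C(A-\lambda I)^{-1}$ does not vanish on $\mathcal S$.

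Suppose it does. For $x\in\mathcal S$, put $x'=(A-\lambda I)^{-1}x$. Then
$$
0=Tx=(N-\lambda I)Tx'+JCx' ,
$$
so $Tx'=0$ and $Hx'=0$. Also $HA^{l+1}x'=\lambda HA^lx'$ for $l\le k$, so $x'\in\mathcal S$. Thus $\mathcal S$ is invariant under $(A-\lambda I)^{-1}$, and hence under $A$. This contradicts observability.

Choose a row $c$ such that $t=cC(A-\lambda I)^{-1}$ does not vanish on $\mathcal S$. Since $tA=\lambda t+cC$, we may append $t$ to $T$, $c$ to $J$, and a zero column to $P$. This lowers $\dim\mathcal S$.

Neither operation changes the transfer matrix. By (7), at most $h$ operations establish (R). Any remaining poles are added as disconnected states. ∎

## IV. Tunable Orders Under Condition (A)

The lower bounds use perturbations that exchange a long chain with a short one.

**Lemma 2 (Exchange of chains).** Let $\iota$ have $m$ rows, and let $\mathcal I\subseteq\{1,\dots,p+r\}$ have $m$ elements. Let $b(\mathcal I)$ be the sum of the $m$ largest numbers in the list
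$$
\gamma_i\ \ (i\in\mathcal I),\qquad \gamma_i-1\ \ (i\notin\mathcal I).
$$
There are matrices $A_\epsilon\to A$ with the following property for $\epsilon\ne0$. A realization of $\iota L$ for $(A_\epsilon,C,L)$ has order at least $b(\mathcal I)$ whenever the vectors $V(\infty)f_i$, $i\in\mathcal I$, are independent. Here the $f_i$ are those of the unperturbed pair.

*Proof.* Select the $m$ largest numbers, breaking ties in favour of $\mathcal I$. Match the unselected $i\in\mathcal I$ bijectively with the selected $i'\notin\mathcal I$. Each matched pair has $\gamma_{i'}\ge\gamma_i+2$. Obtain $S_\epsilon$ from $S$ by setting
$$
\dot\xi_{i,\gamma_i-1}=\epsilon\,\xi_{i',\gamma_i+1}
$$
for each pair, and put $A_\epsilon=S_\epsilon+KH$.

For a selected $i\in\mathcal I$, put $b_i=\gamma_i$, and let $x_i$ have the single nonzero coordinate $\xi_{i,\gamma_i-1}=1$. For a matched $i$, put $b_i=\gamma_{i'}-1$, and let $x_i$ have the single nonzero coordinate $\xi_{i',\gamma_{i'}-1}=1/\epsilon$. Then $\sum_{i\in\mathcal I}b_i=b(\mathcal I)$.

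The solution of $\dot x=S_\epsilon x$ starting at $x_i$ has $\xi_{i,0}=t^{b_i-1}/(b_i-1)!$, while all other chain heads are $O(t^{b_i})$. The term $KH$ does not affect the first nonzero derivative of $Hx$. Hence
$$
H(sI-A_\epsilon)^{-1}x_i=s^{-b_i}\big(f_i+O(1/s)\big).
$$
Let $X$ have columns $x_i$. By (4) and the independence assumption, $\det(P(sI-N)^{-1}TX)$ is asymptotic to a nonzero multiple of $s^{-b(\mathcal I)}$. Its product with $\det(sI-N)$ is the polynomial
$$
\det\begin{pmatrix}sI-N&-TX\\P&0\end{pmatrix}.
$$
This polynomial is nonzero and has degree $q-b(\mathcal I)$, where $q$ is the order. Thus $q\ge b(\mathcal I)$. ∎

**Theorem 3 (Least tunable order).** For an integer $q\ge0$, the following are equivalent.

(a) $q\ge q_\star$.

(b) There is an analytic family of realizations of order $q$ near $\Pi$.

(c) Every plant sufficiently close to $\Pi$ has a realization of order at most $q$.

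In particular, $q_\star$ is the maximum of $q_0$ over every sufficiently small neighbourhood of $\Pi$.

*Proof.* A realization of order $q_0$ exists by [7, Theorems 1 and 2]. Theorems 1 and 2 above turn it into an analytic family of order $q_\star$, and disconnected states give every higher order. Thus (a) implies (b), which implies (c).

Assume (c), and apply Lemma 2 with $\iota=I_r$ and $\mathcal I=\{p+1,\dots,p+r\}$. Since $R(\infty)$ is unit lower triangular, the vectors $f_i$, $i\in\mathcal I$, form a basis of $\{0\}\times\mathbb R^r$. Their images under $V(\infty)=(-E\ \ I_r)$ are therefore independent for every $E$. Hence $q\ge b(\mathcal I)=q_\star$. ∎

**Corollary 1 (Stable observers and the Darouach order).**

1. If $\max_i\alpha_i\le1+\min_j\eta_j$, every realization is tunable. Otherwise, no realization of order $q_0$ is tunable.
2. A realization of the Darouach order $r$ is tunable if and only if $\operatorname{rank}(C;L;CA)=n$.
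3. Let $q_s$ be the least order of a stable realization, and $q_s^\star$ that of a stable tunable one. Then
$$
\max\{q_s,q_\star\}\le q_s^\star\le q_s+q_\star-q_0 .
$$
In particular, $q_s^\star=q_\star$ whenever $q_s=q_0$.

*Proof.* The inequality in part 1 is equivalent to $q_\star=q_0$, so Theorems 2 and 3 apply. In part 2, all $\eta_j$ equal one, and the inequality reads $\max_i\alpha_i\le2$. This is the stated rank condition. For part 3, use Theorem 3, and choose negative $\lambda_i$ in Theorem 2. ∎

## V. Tunable Orders Under Conditions (A) and (S)

In this section, $m=r+1$ and $\iota=(I_r;0)$.

### A. Lifting and Polynomial Description

A *lifted realization* is a realization of $\iota L$ such that $(N,\mu)$ is observable, where $\mu$ is the last row of $P$.

**Lemma 3 (Lifting).** An assignable design of order $q$ exists if and only if a lifted realization of order $q+1$ exists. The same holds for continuous, Lipschitz and analytic families. In both directions, $(C;\mathcal L)$ and $(C;T)$ have the same row space.

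*Proof.* Start from (3). By Heymann's lemma [19], there are a matrix $F$ and a row $c$ such that $(N_0+FM,cM)$ is observable at $\Pi$. For a continuous family, the same $F$ and $c$ work near $\Pi$. We may therefore assume that $M$ has one row. Put
$$
T=\begin{pmatrix}\mathcal L-K_1C\\M_1C\end{pmatrix},\qquad
N=\begin{pmatrix}N_0&0\\-M&0\end{pmatrix},\qquad
P=\begin{pmatrix}P_0&0\\0&1\end{pmatrix},
$$
$$
J=\begin{pmatrix}K_0+N_0K_1\\-M_0-MK_1\end{pmatrix},\qquad
E=\begin{pmatrix}E_0+P_0K_1\\-M_1\end{pmatrix}.
$$
This is a realization of $\iota L$. The eigenvector test shows that $(N,\mu)$ is observable.

Conversely, make $\mu=(0,\dots,0,1)$ by a change of observer coordinates that is locally analytic in $\mu$. The last row of $T$ is then $cC$, where $-c$ is the last row of $E$. Let $\mathcal L$ consist of the other rows. Partitioning (2) gives (3) with $N_0=N_{11}$, $M=N_{21}$ and $M_1=-c$. The pair $(N_{11},N_{21})$ is observable because $(N,\mu)$ is.

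All the operations used preserve the three kinds of dependence on the plant. ∎

Partition $R=(R_y\ \ R_z)$, where $R_z$ has $r$ columns. A *multiplier* with degrees $d_j\ge1$ is a real polynomial matrix $U$ with $p+r$ columns and $\deg U_{ji}\le d_j-\gamma_i$. Define $U_{ji}(\infty)$ to be the coefficient of $s^{d_j-\gamma_i}$. Call $U$ *admissible* if
$$
\operatorname{rank}\big(U(\lambda)R_z(\lambda)\big)=r\qquad\text{for all }\lambda\in\mathbb C\cup\{\infty\}.
$$
The identity matrix, with $d_j=\gamma_j$, is admissible by Lemma 1(3), observability of $(A,C)$, and invertibility of $R(\infty)$.

**Lemma 4 (Polynomial description).**

1. In a lifted realization, $P$ has full row rank. Let $d_1,\dots,d_m$ and $D(s)$ be the indices and the relation matrix of Section II-C for $(N,P)$. Then $DV=UR$ for an admissible multiplier $U$ with these degrees.
2. An admissible multiplier with degrees $d_1,\dots,d_m$ gives a lifted realization of order $\sum_jd_j$. The rows of $T$ are the coefficients of $U(s)\tau(s)$, and $\mathcal O_k(N,P)$ has full row rank for $k\le\min_jd_j$.

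*Proof.* For part 1, suppose $wP=0$. Then $w\iota L=wEC$, so $w\iota=0$. Since $\mu\ne0$, also $w=0$.

By Lemma 1(1), the matrix $\theta(s)=D(s)P(sI-N)^{-1}$ is polynomial, with row degrees below $d_j$. Hence $DV$ is polynomial, with row degrees at most $d_j$. By (4), $DVH(sI-A)^{-1}=\theta T$ is polynomial. Lemma 1(4) gives $DV=UR$.

In particular, $UR_z=D\iota$. This has full column rank at infinity because $D(\infty)$ is invertible. It has full column rank at finite points by Lemma 1(3) and observability of $(N,\mu)$.

For part 2, put $W=UR=(W_y\ \ W_z)$ and $W(\infty)=U(\infty)R(\infty)$. For $0\le l<d_j$, let row $(j,l)$ of $T$ be the coefficient of $s^{d_j-1-l}$ in row $j$ of $U\tau$. Define $W^\flat$ from $W$ in the same way. Comparing coefficients in $WH=U\tau(sI-A)$ gives
$$
TA=\bar ST-W^\flat H,\qquad \Lambda T=W(\infty)H,
$$
where $\bar S$ consists of chains of lengths $d_j$ and $\Lambda$ selects their heads. Choose an invertible $Q$ with $QW_z(\infty)=\iota$, and set
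$$
P=Q\Lambda,\quad E=-QW_y(\infty),\quad N=\bar S-W_z^\flat\iota^{\mathsf T}P,\quad J=-W_y^\flat-W_z^\flat\iota^{\mathsf T}E .
$$
This realizes $\iota L$. The pair $(N,P)$ differs from $(\bar S,\Lambda)$ by output injection and an invertible output transformation, which proves the rank assertion.

Finally, suppose $Nv=\lambda v$ and $\mu v=0$, and put $u=\iota^{\mathsf T}Pv$. Then
$$
\Lambda v=W_z(\infty)u,\qquad \bar Sv=\lambda v+W_z^\flat u .
$$
Following each chain to its end gives $W_z(\lambda)u=0$. Thus $u=0$, and the same recursion gives $v=0$. So $(N,\mu)$ is observable. ∎

### B. Admissible Degrees

Let $R_{z,\le k}$ consist of the rows of $R_z$ with $\gamma_i\le k$. Define
$$
\rho_k=\operatorname{rank}_{\mathbb R(s)}R_{z,\le k},\qquad
\sigma_k=\min_{\lambda\in\mathbb C\cup\{\infty\}}\operatorname{rank}R_{z,\le k}(\lambda),
$$
and
$$
e_k=\begin{cases}\max\{r-\sigma_k,\ r+1-\rho_k\},&\sigma_k<r,\\0,&\sigma_k=r.\end{cases}
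$$
The sequence $e_k$ is nonincreasing, with $e_0=m$. It can be read from the Smith forms and leading coefficients of the matrices $R_{z,\le k}$.

For a multiplier $U$, let $U_{>k}$ and $U_{\le k}$ consist of its columns with $\gamma_i>k$ and $\gamma_i\le k$, respectively. Let $\kappa_k$ be the rank of $U_{>k}$ over $\mathbb R(s)$.

**Lemma 5 (Degree conditions).**

1. Every admissible multiplier satisfies $\#\{j:d_j>k\}\ge\kappa_k\ge e_k$. In particular, $\#\{i:\gamma_i>k\}\ge e_k$.
2. If $\#\{j:d_j>k\}\ge e_k$ for all $k\ge0$, then every multiplier with degrees $d_j$ outside a proper algebraic set is admissible.

*Proof.* The rows of $U_{>k}$ with $d_j\le k$ vanish, which gives the first inequality. Write
$$
UR_z=U_{>k}R_{z,>k}+U_{\le k}R_{z,\le k}.
$$
Evaluation at a point attaining $\sigma_k$ gives $r\le\kappa_k+\sigma_k$. If $\kappa_k=0$, then $\sigma_k=r$ and $e_k=0$. It remains to exclude the case $\kappa_k>0$, $\kappa_k+\rho_k=r$.

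In that case, a dimension count over $\mathbb R(s)$ shows that the column space of $UR_z$ is the sum of those of $U_{>k}$ and $U_{\le k}R_{z,\le k}$. A nonzero column of $U_{>k}$ therefore equals $UR_zf$ for a rational vector $f$. Full column rank at finite points forces $f$ to be polynomial. Full column rank at infinity then gives an entry $j$ of degree $d_j+\deg f\ge d_j$. But entry $j$ of every column of $U$ has degree less than $d_j$. This proves part 1, whose last assertion is the case $U=I$.

For part 2, allow complex coefficients in $U$. An inadmissible $U$ satisfies $U(\lambda)R_z(\lambda)v=0$ for some $\lambda$ and $v\ne0$. Given $(\lambda,v)$, let $k\ge0$ be the largest integer with $R_{z,\le k}(\lambda)v=0$. It is finite because $R_z(\lambda)$ is injective, and it satisfies $\sigma_k<r$.

The equation imposes exactly $\#\{j:d_j>k\}\ge e_k$ independent linear conditions on $U$, one for each such row. For fixed $\lambda$ and $k$, the line through $v$ varies in dimension at most $r-1-\operatorname{rank}R_{z,\le k}(\lambda)$. Thus any one value of $\lambda$ excludes a set of codimension at least
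$$
e_k-(r-1-\sigma_k)\ge1 .
$$
Outside finitely many values of $\lambda$, every $R_{z,\le k}(\lambda)$ has rank $\rho_k$. These remaining values together exclude a set of codimension at least
$$
e_k-(r-1-\rho_k)-1\ge1 .
$$
The inadmissible multipliers therefore lie in a proper algebraic set. Its real points form a proper algebraic subset of the real multipliers. ∎

### C. Exact Order

Put $\hat e_k=1$ if $e_k=0<\delta_k$, and $\hat e_k=e_k$ otherwise. Define
$$
\nu_\star=\min_{k\ge0}\{(r+1)k+\delta_k+\hat e_k\}-1,\qquad
\nu_\circ=\min_{k\ge0}\{(r+1)k+\delta_k+e_k\}-1 .
$$
Only $k\le\max_i\gamma_i$ need be considered, and $\nu_\star-1\le\nu_\circ\le\nu_\star$.

**Theorem 4 (Least tunable order with assignable poles).** A tunable assignable design of order $q$ exists if and only if $q\ge\nu_\star$. At each such order there is an analytic family.

*Proof. Necessity.* Lemma 3 gives a tunable lifted realization of order $q+1$. Let $d_j$ and $D$ be as in Lemma 4(1), and put $k=\min_jd_j\ge1$.

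A row $w(s)$ of $D$ of degree $k$ satisfies $\sum_lw_lPN^l=0$. If $w\iota=0$, this is a nontrivial dependence among $\mu,\mu N,\dots,\mu N^k$. Observability would then give $k\ge q+1\ge mk$, which is impossible. By Remark 1, $T$ is therefore injective on $\ker\mathcal O_{k+1}$.

By (5), $T$ maps this space into $\ker\mathcal O_{k+1}(N,P)$. Hence
$$
\delta_k\le\sum_j(d_j-k-1)^+ .
$$
Together with Lemma 5(1), this gives $\#\{j:d_j>k\}\ge\hat e_k$. Consequently,
$$
q+1=mk+\#\{j:d_j>k\}+\sum_j(d_j-k-1)^+\ge mk+\hat e_k+\delta_k .
$$

*Sufficiency.* Let $k$ attain the minimum defining $\nu_\star$, and put $c=\hat e_k\le m$. Reorder the rows of $R$ and $\tau$ so that $\gamma_1\ge\gamma_2\ge\cdots$, and put $n_i=(\gamma_i-k-1)^+$.

Choose $d_j=k$ for $c<j\le m$. If $c\ge1$, choose
$$
d_1=k+1+n_1+\sum_{i>c}n_i,\qquad d_j=k+1+n_j\quad(2\le j\le c).
$$
If $c=0$, then $\delta_k=0$. In either case $\sum_jd_j=\nu_\star+1$. All degrees are positive, since $c=m$ when $k=0$. For an order above $\nu_\star$, increase $d_1$ further.

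These degrees satisfy the hypothesis of Lemma 5(2). For $l<k$, all $m$ of them exceed $l$. For $l\ge k$,
$$
\#\{j:d_j>l\}\ge\min\big\{c,\ \#\{i:\gamma_i>l\}\big\}\ge e_l ,
$$
by monotonicity of $e_l$ and Lemma 5(1).

Next consider the linear map
$$
a\mapsto Ua\qquad\text{on polynomial vectors with }\deg a_i<n_i . \tag{8}
$$
We exhibit one multiplier for which it is injective. If $c=0$, its domain is zero. Otherwise, put $U_{jj}=1$ for $2\le j\le c$. For $i\in\{1\}\cup\{i>c\}$ with $n_i>0$, put $U_{1i}=s^{o_i}$, where $o_i$ is the sum of the $n_{i'}$ over the earlier members of this set. Set all other entries to zero.

The degree bounds hold because $o_i+\gamma_i=o_i+n_i+k+1\le d_1$. The first entry of $Ua$ concatenates the coefficients of the corresponding $a_i$, and entries $2,\dots,c$ recover the rest. Thus (8) is injective for this multiplier, and hence outside a proper algebraic set.

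We can now choose a real admissible $U$ for which (8) is injective. By Lemmas 1(2) and 4(2), its lifted realization satisfies (R). Remark 1 gives an analytic family of realizations of $\iota L$, in which $(N,\mu)$ stays observable. Lemma 3 completes the proof. ∎

### D. Continuous Families

**Theorem 5 (Continuity saves at most one state).** Every continuous family of assignable designs has order at least $\nu_\circ\ge\nu_\star-1$.

*Proof.* Pass to a continuous family of lifted realizations of order $q+1$. Take $D$, $V$ and $U$ at $\Pi$ as in Lemma 4(1). Choose a real $\lambda$, an eigenvalue of neither $A$ nor $N$, such that $\operatorname{rank}U_{>k}(\lambda)=\kappa_k$ for all $k$. By Lemma 1(3), $D(\lambda)$ is invertible.

Put $A'=(\lambda I-A)^{-1}$ and $N'=(\lambda I-N)^{-1}$. The identity $TA'-N'T=N'JCA'$ shows that
$$
\big(T-N'JC,\ N',\ (N')^2J,\ P,\ G(\lambda)\big)
$$
realizes $\iota L$ for $(A',C,L)$. The new realization has $V'(\infty)=V(\lambda)$. This transformation is continuous, and $A\mapsto A'$ is a local homeomorphism. We thus obtain a continuous family near $(A',C,L)$.

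The matrices $\mathcal O_k(A',H)$ and $\mathcal O_k(A')^{k-1}$, the latter meaning the product of $\mathcal O_k$ with $(A')^{k-1}$, have the same row space. Hence the indices $\gamma_i'$ of $(A',H)$ are a permutation of the $\gamma_i$. Also, by Lemma 1(2),
$$
\operatorname{span}\{f_i':\gamma_i'>k\}=H(A')^k\ker\mathcal O_k(A',H)=HA'\ker\mathcal O_k .
$$
Now $D(\lambda)V(\lambda)HA'=U(\lambda)\tau(\lambda)$, and $\tau(\lambda)\ker\mathcal O_k$ is the coordinate subspace indexed by $\gamma_i>k$. Therefore the vectors $V(\lambda)f_i'$ with $\gamma_i'>k$ span a space of dimension $\kappa_k$.

Since $\kappa_0\ge e_0=m$, we can choose a basis of $\mathbb R^m$ among these vectors, greedily in order of decreasing $\gamma_i'$. Its index set $\mathcal I$ satisfies
$$
\#\{i\in\mathcal I:\gamma_i'>k\}=\kappa_k\qquad\text{for all }k.
$$
By continuity, the independence assumption of Lemma 2 holds along the family for small $\epsilon$. That lemma, (1) and Lemma 5(1) give
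$$
q+1\ge b(\mathcal I)=\min_{k\ge0}\{mk+\delta_k+\kappa_k\}\ge\nu_\circ+1. \qquad ∎
$$

**Corollary 2 (Comparison of the tunable orders).** We have
$$
\Gamma_{r+1}-r-2\le\nu_\circ\le\nu_\star\le\Gamma_{r+1}-1,
$$
and there is an analytic family of reduced assignable designs of order $\Gamma_{r+1}-1$. Moreover,
$$
q_\star\le q_s^\star\le\nu_\star\le\Big(1+\frac1r\Big)q_\star+r .
$$

*Proof.* By (1), $\min_k\{mk+\delta_k\}=\Gamma_m-m$, which gives the lower bound.

For the upper bound, sort the indices decreasingly and take $d_j=\gamma_j$ for $j\le m$ and $k=\gamma_m$. These degrees satisfy the hypothesis of Lemma 5(2). For $U=(I_m\ \ 0)$, the map (8) is injective and $\operatorname{rank}(T;H)=\Gamma_m+p-1$. Injectivity and this lower bound on the rank persist outside a proper algebraic set, so they hold for some admissible $U$.

The resulting analytic family has order $q=\Gamma_m-1$. Since $(T;H)$ and $(C;\mathcal L)$ have the same row space, $\operatorname{rank}(C;\mathcal L)=p+q$ at $\Pi$, and hence nearby.

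Finally, a tunable assignable design gives a stable tunable realization. The last inequality follows from $\Gamma_{r+1}\le(1+1/r)\Gamma_r$ and $\Gamma_r\le q_\star+r$. ∎

## VI. Illustrative Examples

### A. The Eight-State Plant of [8]

The plant in [8, Section VII] has $n=8$, $p=r=2$, $q_0=3$ and $\nu_{\min}=4$. The kernel dimensions reported there give $\{\alpha_1,\alpha_2\}=\{3,2\}$ and $(\eta_1,\eta_2)=(2,1)$. Hence $q_\star=4$.

Here $\delta_0=4$, $\delta_1=1$, and $\delta_k=0$ for $k\ge2$. Only one relation has degree one, so $\rho_1=1$ and $e_1=2$. The quantity $3k+\delta_k+e_k$ equals $7$ at $k=0$, equals $6$ at $k=1$, and is at least $6$ afterwards. Thus
$$
\nu_\circ=\nu_\star=5 .
$$
No assignable design of order four can follow all perturbations of this plant, even continuously.

The particular stable observer printed in [8] is nevertheless tunable. It has $P=(I_2\ \ 0)$, and the upper right $2\times2$ block of its matrix $N$ has determinant approximately $1.38$. Since $\ker\mathcal O_3=\{0\}$, condition (R) holds with $k=2$. Four states therefore suffice to retain a stable exact observer, while five are needed to retain an assignable design.

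### B. Solvable Nearby but Not Continuously Tunable

For $a\ge5$, consider the observable plant of order $n=2a+1$ given by
$$
y_1^{(a)}=z,\qquad y_2^{(a)}=0,\qquad \dot z=-z .
$$
Its indices are $\alpha=(a,a)$ and $\eta=1$. It has a stable observer of order one. By Corollary 1, a stable tunable observer needs exactly $a-1$ states.

We have $R_z=(-1;\,0;\,s+1)$. Thus $e_0=2$, $e_k=1$ for $1\le k<a$, and $e_k=0$ afterwards. Since $\delta_k=2(a-1-k)^+$,
$$
\nu_\circ=\nu_\star=2a-2 .
$$

Now take any sufficiently close plant. Its matrix $\mathcal O_a(A,H)$ still has full column rank, so all its indices are at most $a$. Its least index is at most $b=\lfloor n/3\rfloor<a$. The corresponding relation involves $z$, because $\mathcal O_a(A,C)$ still has full row rank. This plant therefore has $e_k\le1$ for $k\ge b$, and $e_k=0$ for $k\ge a$.

Lemmas 3–5, with degrees $(a,b)$, show that it has an assignable design of order
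$$
a+\Big\lfloor\frac{2a+1}{3}\Big\rfloor-1<2a-2 .
$$
Each nearby plant can be served with about $5n/6$ states, whereas a continuous family needs $n-3$. The equivalence in Theorem 3 thus fails for assignable designs by a margin proportional to $n$.

## VII. Discussion and Conclusion

### A. Discussion

At a single plant, redundant observer states can always be deleted. Theorem 2 shows what they contribute under perturbation: they leave the nominal transfer matrix unchanged but supply the missing directions in which the observer can move. Our optimal constructions may therefore be nonreduced. For assignable designs, Corollary 2 shows that requiring reducedness costs at most $r+1$ states.

Fast sampling is one perturbation to which the results apply. Since $(e^{Ah}-I)/h\to A$ as $h\to0$, a stable tunable realization yields an exact, stable sampled-data observer of the same order for all sufficiently small sampling periods, with the input held between samples.

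The lower bounds concern unstructured perturbations, and known structure may allow fewer states. We have not decided whether a continuous family can attain $\nu_\star-1$ when $\nu_\circ<\nu_\star$. When only stability is required and $q_s>q_0$, we give bounds on the least tunable order rather than a formula.

### B. Conclusion

For an observable plant, the indices of the outputs and the functionals together determine the least order $q_\star$ at which the algebraic observer equations can follow every small perturbation. Any observer can be made analytically retunable with $q_\star-q_0$ hidden states, and this number is optimal for observers of order $q_0$. With freely assignable poles, the least order for Lipschitz retuning is exactly $\nu_\star$, and continuous retuning needs at least $\nu_\star-1$. Up to additive terms depending only on $r$, the two orders are the sums of the $r$ and the $r+1$ largest indices.
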